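# ONE SEARCH PLAN FOR ALL TIME HORIZONS: THE SHARP FRACTION 2/e FOR MOVING TARGETS AND CONCAVE DETECTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider how much detection probability must be given up when a search for a moving target is planned without knowing when it will end. Time is discrete, there are finitely many cells in each period, effort is infinitely divisible, and the detection function is concave. The target's motion is an arbitrary known stochastic process.

The main result is the following.

> There is always a single plan whose probability of detection by time T is at least 2/e ≈ 0.736 times that of the T-optimal plan, for every T simultaneously. No larger constant holds for all concave detection functions.

We also find the exact constant when the single plan is allowed γ times as much effort as the optimal plans. It is less than 1 for every γ. An algorithm is given which comes arbitrarily close to the guarantee by blending the optimal plans for the separate horizons.

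For each individual detection function the best constant is characterized by a variational formula. For the exponential function, with no extra effort, it lies between 2/e and 0.798. We do not find it in closed form.

## SUMMARY

Against a stationary target a planner need not know how long the search will last, because one plan is optimal at all times. Against a moving target this is no longer so. The usual remedy is the myopic plan, but that plan can fall to one half of the optimum.

This report determines the best guarantee that any plan can offer under the assumptions stated in the abstract. Table S-1 gives some values of the guarantee, which we call c(γ).

**TABLE S-1. BEST GUARANTEE VALID FOR ALL MOTIONS, ALL CONCAVE DETECTION FUNCTIONS, AND ALL HORIZONS**

| Effort multiple γ | 1/2 | 1 | 2 | 3 |
|---|---|---|---|---|
| Fraction c(γ) of the optimum | .464 | .736 | .929 | .978 |

The plans which provide the guarantee have a simple form. In each period they divide the effort among the allocations which the optimal plans for the remaining horizons would make in that period.

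## CHAPTER I. INTRODUCTION

For a stationary target and a regular detection function there is a *uniformly optimal* plan, that is, one which maximizes the probability of detection at every time. This central fact of search theory goes back to Koopman and Arkin (references [a] and [b]). It extends to special conditionally deterministic motions; see Chapters 2 and 8 of reference [c].

Stone, Brown, Buemi, and Hopkins (reference [d]; see also [e] and [f]) showed how to compute the optimal plan for a general moving target and a given horizon T. They pointed out that this plan depends on T and usually cannot be continued optimally. In their Table IV-9, the plan which is optimal for four hours of search obtains only 49 percent of the best probability for the first hour. The myopic plan is best for the first hour, but obtains only 84 percent of the optimum for four. They recommended the myopic plan whenever it is close to optimal, partly because it needs no horizon. This leaves open how nearly uniform optimality can be achieved for a moving target. That is the question answered here.

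The closest earlier guarantees known to us come from other subjects. The greedy argument of Fisher, Nemhauser, and Wolsey (reference [g]) gives the myopic plan one half of the optimum at every horizon. Online allocation rules (references [h], [i], and [j]) improve on greedy allocation and obtain 1−1/e ≈ .632 for returns which are linear up to a cap. No rule which is ignorant of later periods can guarantee more for such returns. A search planner, however, knows the motion model for all periods and lacks only the horizon. We show that this knowledge raises the constant from 1−1/e to exactly 2/e.

Solutions which must serve for an unknown cardinality have been studied for matchings in references [k] and [l]. As in [l], we turn the requirement for all horizons into a game against a random horizon. The prices used in Chapter III are in the spirit of the duality arguments of [i], and the reweighting step of our algorithm is that of Freund and Schapire (reference [m]).

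In the first section below we describe the problem, and in the second we state the results. Chapter II constructs the plans. Chapter III constructs the motions which show that they cannot be improved.

### Basic Search Problem

*Target motion.* There are finitely or infinitely many periods t = 1, 2, …. In period t the target occupies a cell $X_t$ from a finite set $J_t$. The joint distribution of the $X_t$ is arbitrary and is not affected by the search. Cell j has area $A(j)>0$ and sweep width $W(j)\ge 0$.

*Search plans.* A plan places effort $\psi(j,t)\ge0$ in cell j during period t. We write $\Psi(m)$ for the plans satisfying $\sum_j\psi(j,t)=m(t)$ for every t. Thus $\Psi(\gamma m)$ consists of the plans having γ times as much effort in each period.

*Detection function.* The target's *exposure* through time T, and the resulting probability of detection, are

$$Z_T[\psi]=\sum_{t\le T}\frac{W(X_t)\,\psi(X_t,t)}{A(X_t)},\qquad P_T[\psi]=E\,b(Z_T[\psi]).$$

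By a *concave detection function* we mean a concave nondecreasing function $b:[0,\infty)\to[0,1]$ with $b(0)=0$ and finite slope at 0. It is *regular* if its derivative is positive, continuous, and strictly decreasing. Two important cases are the exponential function $1-e^{-z}$ and the function $\min(z,1)$ of exhaustive search. Note that $P_T[\psi]$ is concave in ψ and nondecreasing in T.

*Problem statement.* Let $P_T^*$ be the maximum of $P_T$ over $\Psi(m)$, and let $\varphi^T$ be a plan attaining it. Define $c_b(\gamma)$ to be the supremum of the numbers c such that every search problem with detection function b has a plan $\psi\in\Psi(\gamma m)$ satisfying

$$P_T[\psi]\ge c\,P_T^*\qquad\text{for all }T.\tag{I-1}$$

We wish to find $c_b(\gamma)$.

### Main Results

For $\nu>0$ let $y_\nu=\nu^{1/(\nu-1)}$, with $y_1=e$. For $\gamma>0$ define

$$c(\gamma)=\inf_{\nu>0}\ \frac{1+\gamma/\nu}{y_\nu}.\tag{I-2}$$

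The proofs will show that the infimum is attained at any solution ν of

$$\gamma=\frac{\nu\log\nu-\nu+1}{\nu-1-\log\nu},\tag{I-3}$$

where the right side is 1 at ν = 1. In particular, $c(1)=2/e$.

**THEOREM 1.** *For every target motion, every concave detection function, and every γ > 0, there is a plan $\psi\in\Psi(\gamma m)$ such that $P_T[\psi]\ge c(\gamma)P_T^*$ for all T.*

**THEOREM 2.** *For $b(z)=\min(z,1)$ we have $c_b(\gamma)=c(\gamma)$. The infimum of $c_b(\gamma)$ over regular detection functions is also $c(\gamma)$.*

**THEOREM 3.** *For the exponential detection function, $2/e\le c_b(1)<0.798$.*

The upper bounds hold even for targets which follow one of finitely many deterministic scenarios, with constant sweep width and constant effort per period. Theorem 4, stated in Chapter III, gives a formula for $c_b(\gamma)$ for each concave b.

If $\nu>e^\gamma$, then $y_\nu>1+(\log\nu)/(\nu-1)>1+\gamma/\nu$. Hence $c(\gamma)<1$ for every γ. No fixed multiple of the effort restores uniform optimality.

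The theorems also measure the value of knowing a deadline. Suppose the search will be stopped at a random time independent of the target's motion. By Theorem 1, a planner who is told that time in advance can improve the best probability of detection by a factor of at most e/2. The examples used for Theorem 2, with a truncated geometric deadline, approach this factor.

## CHAPTER II. BLENDED PLANS

In this chapter we prove Theorem 1. The first section gives a small example. The second describes the algorithm, and the third proves its guarantee.

### Example

There are two periods, each with one unit of effort, and $b(z)=\min(z,1)$. The target follows one of two scenarios, whose probabilities are in the ratio $1:\beta$ with $\beta<1$. In period 1, a unit of effort gives unit exposure to whichever scenario receives it. In period 2 the same is true for the first scenario, but the second is out of reach.

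A plan which gives effort x to the first scenario in period 1, and searches that scenario in period 2, has

$$\frac{P_1}{P_1^*}=x+\beta(1-x),\qquad \frac{P_2}{P_2^*}=\frac{1+\beta(1-x)}{1+\beta}.$$

The myopic plan takes x = 1, and its second ratio approaches 1/2 as β approaches 1. The 2-optimal plan takes x = 0, and its first ratio approaches 0 with β. When β = 1/2 the best compromise is x = 3/5, which makes both ratios 4/5.

### Description of the Algorithm

Suppose first that there are n periods. We may assume $P_1^*>0$, since initial periods in which detection is impossible can be deleted.

*Blending.* Given positive weights $w_1,\dots,w_n$ on the horizons, let

$$u_t=\sum_{T\ge t}w_T,\qquad u_{n+1}=0.$$

For $0<x\le u_1$, let $T(x)$ be the horizon T for which $u_{T+1}<x\le u_T$. Then $T(x)\ge t$ exactly when $x\le u_t$.

A *kernel* is a nonnegative function a on (0,1] with integral γ. The *blend* for the weights w is the plan

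$$\psi(\cdot,t)=\int_0^1 a(r)\,\varphi^{T(ru_t)}(\cdot,t)\,dr .\tag{II-1}$$

It belongs to $\Psi(\gamma m)$. A constant kernel would divide the effort among the remaining horizons in proportion to their weights. The kernel we use, given in Lemma 2, favors the nearer horizons. For γ = 1 it is defined by

$$a\big(y(1-\log y)\big)=2/y,\qquad 1\le y<e .$$

It does not depend on the motion or on the detection function.

*The algorithm.* Let $\Gamma=\max(1,\gamma)$ and $\epsilon>0$.

1. Compute $\varphi^T$ and $P_T^*$ for T = 1, …, n. For exponential detection this can be done by the methods of reference [d].
2. Set $\beta=4\epsilon/\Gamma$. Choose a positive integer $K\ge\Gamma^2\log n/(2\epsilon^2)$, and set $\pi_T=1/n$ for all T.
3. Perform steps 4 and 5 for k = 1, …, K.
4. Let $\psi^k$ be the blend for the weights $w_T=\pi_T/P_T^*$.
5. Multiply each $\pi_T$ by $\exp\{-\beta P_T[\psi^k]/(\Gamma P_T^*)\}$, and normalize so that the $\pi_T$ sum to 1.
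6. The answer is $\bar\psi=(\psi^1+\dots+\psi^K)/K$.

We shall show that $P_T[\bar\psi]\ge(c(\gamma)-\epsilon)P_T^*$ for T = 1, …, n.

### Proof of the Guarantee

We write $x_+=\max(x,0)$. For a kernel a, define

$$G(\xi)=\inf_{0<r\le1}a(r)\,(1-r/\xi)_+ ,\qquad \xi>0 .$$

This function is nondecreasing and vanishes on (0,1].

**LEMMA 1.** *Suppose that $a\ge c>0$ and that*

$$\int_0^\infty (c-G(\xi))_+\,d\xi\le1 .\tag{II-2}$$

*Then for all positive weights w, the blend ψ satisfies*

$$\sum_T w_TP_T[\psi]\ \ge\ c\sum_T w_TP_T^* .\tag{II-3}$$

*Proof.* Fix a target path. For $x\le u_t$, let $z_t(x)$ be the exposure which this path receives in period t under the plan $\varphi^{T(x)}$. Put $z_t(x)=0$ for $x>u_t$. The exposure in period t under the blend is

$$s_t=\frac1{u_t}\int_0^{u_t}a(x/u_t)\,z_t(x)\,dx .$$

Let

$$z(x)=\sum_t z_t(x),\qquad S(x)=\sum_{t:\,u_t\ge x}s_t .$$

For $x\le u_1$, these are the exposures through time $T(x)$ under $\varphi^{T(x)}$ and under ψ. Both vanish for $x>u_1$. The set on which $T(x)=T$ has length $w_T$. Hence (II-3) will follow, on taking expectations, if we prove

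$$\int_0^\infty b(S(x))\,dx\ \ge\ c\int_0^\infty b(z(x))\,dx .\tag{II-4}$$

Since b is bounded and concave, $b(z)=\int\min(z,\theta)\,(-db'(\theta))$, where $-db'$ is a nonnegative measure on $(0,\infty)$. It therefore suffices to prove (II-4) with $\min(z,\theta)$ in place of $b(z)$, for each θ > 0.

The function S is nonincreasing. Choose $x_0\ge0$ so that $S\ge\theta$ on $(0,x_0)$ and $S\le\theta$ on $(x_0,\infty)$. Then

$$\begin{aligned}\int_0^\infty\min(S,\theta)\,dx&=\theta x_0+\sum_t s_t\,(u_t-x_0)_+\\&=\theta x_0+\sum_t\int_0^{u_t}z_t(x)\,a(x/u_t)\,(1-x_0/u_t)_+\,dx .\end{aligned}$$

If $x_0=0$, the last expression is at least $c\int z\,dx$ because $a\ge c$, and we are done.

If $x_0>0$, put $r=x/u_t$ and $\xi=x/x_0$, so that $x_0/u_t=r/\xi$. The definition of G gives

$$\int_0^\infty\min(S,\theta)\,dx\ \ge\ \theta x_0+\int_0^\infty z(x)\,G(x/x_0)\,dx .$$

Now $zG\ge \min(z,\theta)\,G\ge c\min(z,\theta)-\theta(c-G)_+$. By (II-2), the integral of $\theta(c-G(x/x_0))_+$ is at most $\theta x_0$. This proves (II-4) and the lemma.

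To construct the kernel, fix ν > 0. For $1\le y\le y_\nu$ let

$$L(y)=\int_1^y s^{\nu-2}\,ds,\qquad r(y)=y\,(1-L(y)).\tag{II-5}$$

Since $y^{\nu-1}=1+(\nu-1)L(y)$, we have

$$L(y_\nu)=1,\qquad r'(y)=-\nu L(y).\tag{II-6}$$

Thus r decreases from 1 to 0 on $[1,y_\nu]$.

**LEMMA 2.** *For each γ > 0, equation (I-3) has a solution ν. For any such ν, the formula*

$$a(r(y))=(\gamma+\nu)\,y^{-\nu}$$

*defines a kernel which satisfies the hypotheses of Lemma 1 with $c=(1+\gamma/\nu)/y_\nu$.*

*Proof.* The right side of (I-3) is continuous in ν. It tends to 0 as ν → 0 and to ∞ as ν → ∞, so a solution exists.

Direct integration gives

$$I:=\int_1^{y_\nu}y^{-\nu}L(y)\,dy=\frac{\nu\log\nu-\nu+1}{\nu(\nu-1)^2},$$

with I = 1/2 when ν = 1. Equation (I-3) is equivalent to $\nu(\gamma+\nu)I=\gamma$. By (II-6), the left side of this last equation is $\int_0^1a(r)\,dr$. Hence a is a kernel. Since $y_\nu^{\,\nu}=\nu y_\nu$, the infimum of a is $(\gamma+\nu)y_\nu^{-\nu}=c$.

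To find G, fix $\xi\in[1,y_\nu]$. By (II-5) and (II-6),

$$\frac{d}{dy}\Big[y^{-\nu}\big(1-r(y)/\xi\big)\Big]=\nu y^{-\nu-1}\big(y/\xi-1\big).$$

The expression in brackets is therefore least at y = ξ, where it equals $\xi^{-\nu}L(\xi)\ge0$. It follows that

$$G(\xi)=(\gamma+\nu)\,\xi^{-\nu}L(\xi),\qquad 1\le\xi\le y_\nu .$$

In particular $G(y_\nu)=c$. Since G is nondecreasing and vanishes on (0,1],

$$\int_0^\infty(c-G)_+\,d\xi=c\,y_\nu-(\gamma+\nu)I=\Big(1+\frac\gamma\nu\Big)-\frac\gamma\nu=1 .$$

This proves the lemma.

**LEMMA 3.** *Suppose that, for every n and all positive weights $w_1,\dots,w_n$, some plan in $\Psi(\gamma m)$ satisfies (II-3). If such plans are used in step 4, the algorithm gives $P_T[\bar\psi]\ge(c-\epsilon)P_T^*$ for T = 1, …, n. Moreover, some plan in $\Psi(\gamma m)$ satisfies (I-1) for all T.*

*Proof.* Let $\rho^k_T=P_T[\psi^k]/(\Gamma P_T^*)$. Since $\psi^k/\gamma\in\Psi(m)$ and $b(\gamma z)\le\Gamma b(z)$, we have $0\le\rho^k_T\le1$. By (II-3), the mean of $\rho_T^k$ under the distribution π in use at iteration k is at least $c/\Gamma$.

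Put

$$\Phi_k=\sum_T\exp\{-\beta(\rho_T^1+\dots+\rho_T^k)\},\qquad \Phi_0=n .$$

The ratio $\Phi_k/\Phi_{k-1}$ is the mean of $e^{-\beta\rho^k_T}$ under that same distribution. Hoeffding's lemma states that $Ee^{-\beta Y}\le e^{-\beta EY+\beta^2/8}$ for a random variable Y with values in [0,1]. Hence $\Phi_K\le n\exp\{K(-\beta c/\Gamma+\beta^2/8)\}$.

Each term of $\Phi_K$ obeys the same bound. Taking logarithms, we find for every T that

$$\frac1K\sum_k\rho^k_T\ \ge\ \frac c\Gamma-\frac{\log n}{\beta K}-\frac\beta8\ \ge\ \frac{c-\epsilon}\Gamma .$$

The first assertion now follows from the concavity of $P_T$.

The allocations for each period form a compact set, and $P_T$ is a continuous function of the first T allocations. Let ε tend to 0 and, if there are infinitely many periods, let n tend to infinity. A diagonal subsequence of the resulting plans converges in every period. Its limit satisfies (I-1), and the lemma is proved.

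*Proof of Theorem 1.* Lemmas 1, 2, and 3 give a plan satisfying (I-1) with the constant $(1+\gamma/\nu)/y_\nu$, where ν solves (I-3). By (I-2), this constant is at least $c(\gamma)$. For γ = 1 we take ν = 1, and the constant is 2/e.

## CHAPTER III. WORST-CASE TARGET MOTIONS

The first section of this chapter gives a method for constructing motions which defeat every plan at some horizon. The second and third sections apply it to exhaustive and exponential search. The fourth shows that the method is exact for every concave detection function. The last section lists outstanding problems.

### Construction of the Motions

Fix $0<q<1$, and let $g_T=(1-q)q^T$ for every integer T. For $\eta\ge0$ define

$$b^\circ(\eta)=\sup_{z\ge0}\,[\,b(z)-\eta z\,].$$

This function is convex and takes values in [0,1].

A *test* has two parts. The first is a nonnegative array $z(T,t)$, indexed by integers $t\le T$, with finitely many nonzero entries. The second is a bounded nonnegative sequence $\eta_T$. One may think of $z(T,t)$ as the exposure which a planner with horizon T gives to a scenario in period t, and of $\eta_T$ as a price on exposure. Put

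$$N_t=\sum_{T\ge t}g_T\eta_T,\qquad R=\sum_Tg_T\,b^\circ(\eta_T),$$

$$B=\sum_Tg_T\,b\Big(\sum_{t\le T}z(T,t)\Big),\qquad C_\ell=\sum_tN_t\,z(t+\ell,t)\quad(\ell=0,1,\dots).$$

We consider only tests for which R is finite.

**LEMMA 4.** *Take finitely many tests, indexed by k, and positive numbers $\lambda_k$. Let $B=\sum\lambda_kB^k$, $R=\sum\lambda_kR^k$, and $C_\ell=\sum\lambda_kC^k_\ell$. If B > 0, then*

$$c_b(\gamma)\le\frac{R+\gamma\max_\ell C_\ell}{B}.$$

*Proof.* Choose $\mu>\max_\ell C_\ell$, a small δ > 0, and a large n. There are n periods, each with m(t) = 1.

The scenarios are the pairs (k,i) with $1\le i\le n$. Scenario (k,i) has probability $\lambda_kq^{-i}/\Lambda$, where Λ is a normalizing constant. In each period t it occupies a cell of its own, having sweep width 1 and area

$$\lambda_k\,(N^k_{t-i}+\delta)/\mu .$$

We first bound the performance of an arbitrary plan $\psi\in\Psi(\gamma m)$. Let $\psi_t$ be the effort it gives to scenario (k,i) in period t, and let $Z_T$ be the exposure of that scenario. We have

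$$b(Z_T)\le b^\circ(\eta^k_{T-i})+\eta^k_{T-i}Z_T .$$

Multiply by $\lambda_kq^{-i}g_T=\lambda_kg_{T-i}$ and sum over T = 1, …, n. The result is at most

$$\lambda_kR^k+\sum_{t=1}^n\lambda_kN^k_{t-i}\,\frac{\mu\,\psi_t}{\lambda_k(N^k_{t-i}+\delta)}\ \le\ \lambda_kR^k+\mu\sum_{t=1}^n\psi_t .$$

Summing over the scenarios, we obtain

$$\Lambda\sum_{T=1}^ng_TP_T[\psi]\le n\,(R+\gamma\mu).\tag{III-1}$$

Next we bound $P_T^*$ from below. For a given T, consider the plan which gives scenario (k,i) the exposure $z^k(T-i,\,t-i)$ in each period $t\le T$. The effort required in period t is at most

$$\frac1\mu\Big(C_{T-t}+\delta\sum_k\lambda_k\sum_{T',t'}z^k(T',t')\Big).$$

This is at most 1 when δ is small enough, and the choice of δ does not depend on n. Any unused effort may be placed arbitrarily.

Choose D so that all nonzero entries of the arrays have both indices in [−D, D]. If $2D<T\le n-D$, then every nonzero entry corresponds to an actual scenario and an actual period. For these T we have $\Lambda g_TP_T^*\ge B$. Thus

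$$\Lambda\sum_{T=1}^ng_TP_T^*\ge(n-3D)\,B .\tag{III-2}$$

If ψ satisfies (I-1), then (III-1) and (III-2) imply $c\,(n-3D)B\le n(R+\gamma\mu)$. Let n tend to infinity and μ decrease to $\max_\ell C_\ell$. The lemma follows.

For calculations it is convenient to obtain tests from functions of a real variable.

**LEMMA 5.** *Suppose that $\sup b=1$, and let μ > 0. Let η be a bounded nonnegative measurable function on $(0,\infty)$ which vanishes on (0,1] and satisfies*

$$N(x):=\int_0^x\eta>0\qquad\text{for }x>1.$$

*Let $r:[1,\xi_*)\to(0,1]$ be decreasing and continuously differentiable, where $1<\xi_*\le\infty$. For $1<\xi<\xi_*$ put*

$$z(\xi)=\frac{-\mu\,\xi\,r'(\xi)}{r(\xi)\,N(\xi/r(\xi))}.\tag{III-3}$$

*If $b^\circ(\eta)$ is integrable, then*

$$c_b(\gamma)\le\frac{\gamma\mu+\int_0^\infty b^\circ(\eta(x))\,dx}{1+\int_1^{\xi_*}b(z(\xi))\,d\xi}.\tag{III-4}$$

*Proof.* Let $h=\log(1/q)$. Take $\eta_T$ to be the average of η over $(q^{T+1},q^T]$, an interval of length $g_T$. Then $N_t=N(q^t)$, and $R\le\int b^\circ(\eta)\,dx$ by Jensen's inequality.

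For $T\le-1$ and $\ell\ge0$, let $E(T,\ell)$ be the set of $\xi<\xi_*$ such that

$$q^T\le\xi<q^{T-1}\quad\text{and}\quad q^{\ell+1}<r(\xi)\le q^\ell .$$

Define

$$z(T,T-\ell)=\frac1h\int_{E(T,\ell)}z(\xi)\,\frac{d\xi}\xi .$$

These integrals are finite by (III-3). For $T\ge0$, set $z(T,0)=M$, a large number. All other entries are zero.

The entries M contribute nothing to $C_\ell$, because $N_0=N(1)=0$. On $E(T,\ell)$ we have $q^{T-\ell}\le\xi/r(\xi)$, and hence $N_{T-\ell}\le N(\xi/r(\xi))$. Therefore (III-3) gives

$$C_\ell\le\frac\mu h\int_{\{q^{\ell+1}<r(\xi)\le q^\ell\}}\frac{-r'(\xi)}{r(\xi)}\,d\xi\le\mu .$$

Extend $z(\xi)$ by zero for $\xi\ge\xi_*$. On $[q^T,q^{T-1})$ the measure $d\xi/(h\xi)$ has total mass 1, and $q^T/\xi>q$. Applying Jensen's inequality on each of these intervals, we get

$$B\ge b(M)+\frac{q(1-q)}h\int_{1/q}^{\infty}b(z(\xi))\,d\xi .$$

Retain only a large finite set of entries of the array. This does not increase any $C_\ell$, and by monotone convergence it approximates B as closely as we wish. Apply Lemma 4, and then let $M\to\infty$ and $q\to1$. This proves (III-4).

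### Exhaustive Search

*Proof of Theorem 2.* Let $b(z)=\min(z,1)$, and fix any ν > 0. In Lemma 5 take $\mu=1/\nu$, $\xi_*=y_\nu$, and r as in (II-5). Let $\eta(x)=1$ for $x>1$.

Then $N(x)=x-1$ for $x\ge1$. Since $b^\circ(0)=1$ and $b^\circ(1)=0$, we have $\int b^\circ(\eta)\,dx=1$. By (II-5) and (II-6),

$$z(\xi)=\frac{-\mu\,r'(\xi)}{1-r(\xi)/\xi}=\frac{\mu\nu L(\xi)}{L(\xi)}=1 .$$

Thus (III-4) reads

$$c_b(\gamma)\le\frac{1+\gamma/\nu}{y_\nu}.$$

This holds for every ν, so $c_b(\gamma)\le c(\gamma)$. Chapter II showed that $c_b(\gamma)\ge(1+\gamma/\nu)/y_\nu$ whenever ν solves (I-3). Hence $c_b(\gamma)=c(\gamma)$, and any such ν attains the infimum in (I-2).

For the second assertion, consider $b_k(z)=z(1+z^k)^{-1/k}$ for k = 1, 2, …. These functions are regular and satisfy

$$2^{-1/k}\min(z,1)\le b_k(z)\le\min(z,1).$$

A plan satisfying (I-1) for $b_k$ with constant c therefore satisfies it for $\min(z,1)$ with constant $2^{-1/k}c$. Together with Theorem 1, this gives $c(\gamma)\le c_{b_k}(\gamma)\le2^{1/k}c(\gamma)$. The theorem is proved.

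In these examples each scenario becomes steadily easier to search, until a negligible effort suffices to detect it. Effort spent on a scenario shortly before that time is very productive if the search ends first, and is wasted if the search continues. The scenarios grow geometrically in probability, so the planner faces the same dilemma in every period.

### Exponential Detection

*Proof of Theorem 3.* The lower bound is Theorem 1. For the upper bound, note that $b^\circ(\eta)=1-\eta+\eta\log\eta$ for $0\le\eta\le1$. In Lemma 5 take

$$\eta(x)=(1-x^{-2})_+,\qquad r(\xi)=\frac{2\xi}{1+\xi^2},\qquad\xi_*=\infty .$$

Then $N(x)=(x-1)^2/x$ for $x\ge1$, and (III-3) gives $z(\xi)=2\mu/(\xi^2-1)$.

The integral in the numerator of (III-4) is

$$2+\int_1^\infty\log(1-x^{-2})\,dx-\int_0^1\log(1-v^2)\,dv=4-4\log2 .$$

In the denominator, write $1-e^{-z}=\int_0^ze^{-y}dy$ and interchange the integrations. Then substitute $y=\mu(\cosh s-1)$. This gives

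$$\begin{aligned}\int_0^\infty\sqrt{1+2\mu/y}\;e^{-y}\,dy&=\mu e^\mu\int_0^\infty(1+\cosh s)\,e^{-\mu\cosh s}\,ds\\&=\mu e^\mu\,[K_0(\mu)+K_1(\mu)],\end{aligned}$$

where $K_0$ and $K_1$ are the modified Bessel functions.

Take μ = 0.8. From Table 9.8 of reference [n], $e^\mu K_0(\mu)>1.2582$ and $e^\mu K_1(\mu)>1.9179$. Therefore

$$c_b(1)\le\frac{4.8-4\log2}{0.8\times3.1761}<0.798 ,$$

which completes the proof.

### General Concave Detection Functions

We now show that, in the worst case, nothing is lost by restricting attention to blends. Assume that b is not identically zero, and fix $0<q<1$. Let $\mathcal A$ be the set of nonnegative sequences $\alpha=(\alpha_0,\alpha_1,\dots)$ whose sum is at most γ. Define

$$v(q)=\sup_{\alpha\in\mathcal A}\ \inf_z\ \frac{\displaystyle\sum_Tg_T\,b\Big(\sum_{t\le T}\sum_{\ell\ge0}\alpha_\ell\,z(t+\ell,t)\Big)}{\displaystyle\sum_Tg_T\,b\Big(\sum_{t\le T}z(T,t)\Big)} .\tag{III-5}$$

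The infimum is over nonzero nonnegative arrays with finitely many nonzero entries. This formula involves no target motion.

**THEOREM 4.** *For every concave detection function b which is not identically zero, and every γ > 0,*

$$q\,v(q)\le c_b(\gamma)\le v(q).$$

*Hence $c_b(\gamma)=\lim_{q\to1}v(q)$.*

*Proof of the lower bound.* Fix $\alpha\in\mathcal A$, and let v be the corresponding infimum in (III-5). Take any search problem and positive weights $w_1,\dots,w_n$, with tail sums $u_t$ as in Chapter II.

For an integer d, let $\tau(d)$ be the last period t with $u_t\ge q^d$, or 0 if there is none. Block d consists of the periods t with $\tau(d-1)<t\le\tau(d)$. In block d, let ψ use the allocation

$$\sum_\ell\alpha_\ell\,\varphi^{\tau(d+\ell)}(\cdot,t),$$

with any remaining effort placed arbitrarily.

For a fixed path and $d\le D$, let $z(D,d)$ be the exposure received during block d under $\varphi^{\tau(D)}$, taken as zero if the block is empty. The inequality defining v extends to this array by monotone convergence. Taking expectations, with $P_0=P_0^*=0$, gives

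$$\sum_Dg_D\,P_{\tau(D)}[\psi]\ \ge\ v\sum_Dg_D\,P^*_{\tau(D)} .\tag{III-6}$$

Let $d(t)$ be the block containing t, so that $qu_t<q^{d(t)}\le u_t$. For any nondecreasing sequence f with $f_0=0$,

$$\sum_Dg_Df_{\tau(D)}=\sum_t q^{d(t)}(f_t-f_{t-1}),\qquad \sum_Tw_Tf_T=\sum_tu_t\,(f_t-f_{t-1}).$$

The first of these sums thus lies between q times the second and the second itself. Both $P_T[\psi]$ and $P_T^*$ are nondecreasing in T, so (III-6) implies (II-3) with $c=qv$. By Lemma 3, $c_b(\gamma)\ge qv$. Now take the supremum over α.

*Proof of the upper bound.* Let $c>v(q)$. For each $\alpha\in\mathcal A$ there is an array z for which the ratio in (III-5) is less than c.

Let $S_T$ denote the argument of b in the numerator, and let $\eta_T$ be the right derivative of b at $S_T$. Concavity gives

$$b(S_T)=b^\circ(\eta_T)+\eta_TS_T .$$

The sequence $\eta_T$ is bounded. For all sufficiently negative T we have $S_T=0$, and so $b^\circ(\eta_T)=0$. Hence $(z,\eta)$ is a test with R finite. The numerator in (III-5) equals $R+\sum_\ell\alpha_\ell C_\ell$, and the denominator is B. Thus every α admits a test for which

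$$R+\sum_\ell\alpha_\ell C_\ell-cB<0 .\tag{III-7}$$

For a fixed test, the left side of (III-7) is an affine function of finitely many coordinates of α. The set $\mathcal A$ is convex and is compact in the product topology. Therefore finitely many tests suffice to provide (III-7) for all α.

The corresponding affine functions map $\mathcal A$ onto a compact convex set in Euclidean space which does not meet the nonnegative orthant. A strictly separating hyperplane supplies numbers $\lambda_k\ge0$ such that the λ-weighted sum of these functions is negative throughout $\mathcal A$. Discard the tests with $\lambda_k=0$.

Now let α place its whole mass γ at an index where the weighted sum $C_\ell$ is largest. We obtain $R+\gamma\max_\ell C_\ell<cB$ for the weighted sums. By Lemma 4, $c_b(\gamma)<c$. This proves the theorem.

### Outstanding Problems

Two questions remain. The first is to evaluate $c_b(1)$ for the exponential detection function. Theorem 4 identifies this number and Theorem 3 confines it to a short interval, but we have no closed form for it.

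The second concerns searchers who cannot divide their effort. A blend of rectangular plans is usually not rectangular, and a blend of feasible tracks is usually not a feasible track. The guarantee proved here does not cover those classes of plans.

## REFERENCES

[a] "The Theory of Search, III: The Optimum Distribution of Searching Effort," B. O. Koopman, *Operations Research*, Vol. 5, 1957, pp. 613–626.

[b] "Uniformly Optimal Strategies in Search Problems," V. I. Arkin, *Theory of Probability and Its Applications*, Vol. 9, 1964.

[c] *Theory of Optimal Search*, L. D. Stone, Academic Press, 1975.

[d] *Numerical Optimization of Search for a Moving Target*, L. D. Stone, S. S. Brown, R. P. Buemi, and C. R. Hopkins, Daniel H. Wagner, Associates Report to the Office of Naval Research, June 23, 1978.

[e] "Optimal Search for a Moving Target in Discrete Time and Space," S. S. Brown, *Operations Research*, Vol. 28, 1980, pp. 1275–1289.

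[f] "Search for a Moving Target: The FAB Algorithm," A. R. Washburn, *Operations Research*, Vol. 31, 1983, pp. 739–751.

[g] "An Analysis of Approximations for Maximizing Submodular Set Functions, II," M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, *Mathematical Programming Study*, Vol. 8, 1978, pp. 73–87.

[h] "AdWords and Generalized Online Matching," A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, *Journal of the ACM*, Vol. 54, 2007.

[i] "Online Matching with Concave Returns," N. R. Devanur and K. Jain, *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

[j] "Designing Smoothing Functions for Improved Worst-Case Competitive Ratio in Online Optimization," R. Eghbali and M. Fazel, *Advances in Neural Information Processing Systems*, Vol. 29, 2016.

[k] "Robust Matchings," R. Hassin and S. Rubinstein, *SIAM Journal on Discrete Mathematics*, Vol. 15, 2002, pp. 530–537.

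[l] "Robust Randomized Matchings," J. Matuschke, M. Skutella, and J. A. Soto, *Mathematics of Operations Research*, Vol. 43, 2018, pp. 675–692.

[m] "Adaptive Game Playing Using Multiplicative Weights," Y. Freund and R. E. Schapire, *Games and Economic Behavior*, Vol. 29, 1999, pp. 79–103.

[n] *Handbook of Mathematical Functions*, M. Abramowitz and I. A. Stegun, editors, National Bureau of Standards, 1964.
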